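\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mc}{\mathcal}
\newcommand{\dto}{\overset{\mathrm D}{\to}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Small inter-point distances and quadratic R\'enyi entropy\\ for a stationary absolutely regular sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic R\'enyi entropy of a distribution in $R^d$ can be estimated from the number $N_n$ of $\ep$-close pairs among $n$ observations. K\"allberg, Leonenko and Seleznjev found Poisson and normal limits for $N_n$ when the observations are $m$-dependent and have suitable four-fold joint densities. We prove these limits for absolutely regular sequences, under a condition on bivariate distributions only. The Poisson limit needs no mixing rate. For bounded densities and $\ep^d=n^{-\kappa}$, $0<\kappa<2$, the critical polynomial mixing exponent for the normal limit is $\min(1,2/\kappa-1)$. For $m$-dependent sequences with a square integrable marginal density, the bivariate condition is necessary and sufficient for the Poisson limit, and the normal limit holds with no further assumption.
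\end{abstract}

\noindent\emph{AMS subject classification:} 60F05, 60G10, 62G20, 94A17

\noindent\emph{Keywords:} quadratic R\'enyi entropy, absolute regularity, inter-point distances, $U$-statistics, Poisson convergence

\section{Introduction}

A distribution $\mc P$ with density $p\in L_2(R^d)$ has quadratic R\'enyi entropy
\[
h_2:=-\log q_2,\qquad q_2:=\int_{R^d}p(x)^2\,dx .
\]
Two independent observations are within distance $\ep$ with probability close to $q_2$ times the volume of an $\ep$-ball. Inference on $h_2$ can therefore be based on the number $N_n$ of such pairs in a sample.

For independent samples, the limit laws of $N_n$ go back to Silverman and Brown (1978) and Jammalamadaka and Janson (1986). K\"allberg, Leonenko and Seleznjev (2014), cited below as KLS, extended them to stationary $m$-dependent sequences. Their Theorem~1 gives a zero, Poisson or normal limit according as $n^2\ep^d$ tends to zero, a positive constant or infinity. It rests on their assumption $\mc A$: the density $p$ is in $L_3$, and any four distinct observations have a joint density $f$ with
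\[
\int\Big(\int f(x_1,x_2,x_3,x_4)^2\,dx_3dx_4\Big)^{1/2}dx_1dx_2<\infty .
\]
When $n\ep^d\to\infty$, it also requires $\{p(X_i)\}$ to have positive long-run variance.

Later work on estimating $q_2$ treats $m$-dependent sequences (K\"allberg and Seleznjev, 2013) and linear processes (Sang et al., 2018, Xiong and Xu, 2024). For $U$-statistics of absolutely regular sequences with a fixed kernel, see Giraudo (2026), whose central limit theorem assumes $\sum k\beta(k)<\infty$, and the references there. Normal limits for kernels varying with $n$ are obtained under conditions on the mixing rate by, among others, Fan and Li (1999), Kim et al.\ (2011), and Mikhailov and Mezhennaya (2019). Baker and Todd (2026) prove strong laws for close pairs along orbits of exponentially mixing maps. To our knowledge, the mixing rates that the limit laws of $N_n$ actually require have not been determined.

We determine them in Theorems 1 and 2. The main idea is to use blocks of length $o(\ep^{-d/2})$. Two independent blocks of this length rarely share more than one close pair, so $N_n$ reduces to a $U$-statistic with a zero--one kernel. This is why second moments and bivariate distributions suffice. Theorem 3 returns to $m$-dependence. It removes $\mc A$ and the variance condition from the normal limit of KLS, and it characterizes the Poisson limit.

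We use the following notation. The sequence $\{X_i\}_{i\in\mathbb Z}$ is strictly stationary with marginal density $p\in L_2(R^d)$, and $\{X_i'\}$ is an independent copy. For $k\ge1$, let $\beta(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Put $\beta(0):=1$. The sequence is \emph{absolutely regular} if $\beta(k)\to0$, and \emph{$m$-dependent} if $\beta(m+1)=0$. Always $\ep=\ep(n)\to0$, and $b_\ep=b_1\ep^d$ is the volume of a Euclidean $\ep$-ball. Set
\[
\chi(x,y):=I(\|x-y\|\le\ep),\qquad g(x):=\Ex\chi(x,X_0),\qquad q:=\Ex g(X_0),
\]
\[
N_n:=\sum_{1\le i<j\le n}\chi(X_i,X_j),\quad \lambda_n:=\binom n2q,\quad \mu_n:=\Ex N_n,\quad\sigma_n^2:=\Var(N_n).
\]
The letter $C$ denotes constants that do not depend on $n$ or $\ep$.

Section 2 states the limit theorems and their consequences for entropy estimation. Section 3 gives two applications, and Section 4 contains the proofs.

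\section{Main results}

For a lag $h$, define
\[
r_h:=\Ex\chi(X_0,X_h),\qquad c_h:=\big(\Ex\chi(X_0,X_0')\chi(X_h,X_h')\big)^{1/2}.
\]
The first quantity measures quick returns, and the second measures clustering of close pairs. Both equal $q$ when $X_0$ and $X_h$ are independent. Our assumption is in the spirit of the condition $D'$ of Leadbetter (1974).

\begin{enumerate}
\item[$\mc B$.] There are a constant $C_0$ and a function $\eta(\ep)\to0$ such that, for all small $\ep$ and all $L\ge1$,
\[
\sum_{h=1}^L(r_h+c_h)\le C_0L\ep^d+\eta(\ep)\ep^{d/2}.
\]
\end{enumerate}

\noindent\textbf{Remark 1.} Under $m$-dependence, $\mc B$ says that $r_h+c_h=o(\ep^{d/2})$ for $1\le h\le m$, and it follows from $\mc A$. For $r_h$ this is Lemma 3(ii) of KLS. For $c_h$ it is enough that $(X_0,X_h)$ has a density $f$. Indeed, with $f_M(x):=\int f(x,y)I(f(x,y)>M)\,dy\le p(x)$,
\[
c_h^2\le Mb_\ep^2+b_\ep\|f_M\|_2\|p\|_2,
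\]
and $\|f_M\|_2\to0$ as $M\to\infty$ by dominated convergence.

\medskip\noindent\textbf{Example 1.} (i) Suppose that, for every $h\ge1$, $X_h$ has a conditional density given $X_0$ that is bounded by $M$. Then $r_h\le Mb_\ep$ and $c_h^2\le Mb_\ep q$, so $\mc B$ holds.

\noindent(ii) Let $\{Z_i\}$ be a real stationary sequence whose conditional density given the past is bounded by $M$. For the delay vectors $X_i=(Z_{i+1},\ldots,Z_{i+d})$, successive conditioning gives $r_h\le(2M\ep)^d$ and $c_h^2\le(2M\ep)^{d+\min(h,d)}$. Thus $\mc B$ holds. For $d\ge2$, assumption $\mc A$ fails even if the $Z_i$ are independent, because $(X_0,X_1)$ has no density.

\subsection{Limit laws for the number of small inter-point distances}

Let $Q(x):=\inf\{y\ge0:P(p(X_0)>y)\le x\}$, and put
\[
V(t):=\sum_{0\le k\le t}\int_0^{\beta(k)}Q(x)^2dx,\qquad \zeta:=\sum_{h\in\mathbb Z}\Cov(p(X_0),p(X_h)).
\]
The series for $\zeta$ converges absolutely if $V(\infty)<\infty$. This condition holds when $p$ is bounded and $\sum\beta(k)<\infty$. Under $m$-dependence it means $p\in L_3$. For $a>0$, let $\mu:=b_1q_2a/2$.

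\begin{theorem}
Let $\{X_i\}$ be absolutely regular and satisfy $\mc B$.
\begin{itemize}
\item[(i)] If $n^2\ep^d\to0$, then $P(N_n=0)\to1$.
\item[(ii)] If $n^2\ep^d\to a\in(0,\infty)$, then $N_n\dto Po(\mu)$.
\item[(iii)] If $n^2\ep^d\to\infty$ and $n\ep^d\,V(\ep^{-d/2})\to0$, then $(N_n-\lambda_n)/\sqrt{\lambda_n}\dto N(0,1)$.
\item[(iv)] Let $n^2\ep^d\to\infty$ and $V(\infty)<\infty$. If $\zeta>0$ or $n\ep^d$ is bounded, then
\[
\frac{N_n-\lambda_n}{(\lambda_n+\zeta n^3b_\ep^2)^{1/2}}\dto N(0,1).
\]
\end{itemize}
\end{theorem}

The next result shows that the mixing conditions are sharp. Let $\omega(k)$, $k\ge1$, be positive and nonincreasing with limit zero. Call a stationary sequence \emph{$\omega$-admissible} if $p$ is bounded, both $\mc A$ and $\mc B$ hold, and $\beta(k)=O(\omega(k))$.

\begin{theorem}\
\begin{itemize}
\item[(i)] Suppose there are integers $t_n\ge\ep^{-d/2}$ with $\sqrt n=o(t_n)$, $t_n=o(n)$ and $\limsup n\omega(t_n)/t_n>0$. Then there is an $\omega$-admissible sequence for which $(N_n-A_n)/B_n$ does not converge to $N(0,1)$ for any constants $A_n$ and $B_n>0$.
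\item[(ii)] If $\sum\omega(k)=\infty$, there is an $\omega$-admissible sequence for which, whenever $\liminf n\ep^d>0$, the variables $(N_n-A_n)/(n^{3/2}\ep^d)$ are not tight for any constants $A_n$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2.} Let $\ep^d=n^{-\kappa}$, $0<\kappa<2$. Consider sequences that have bounded $p$ and satisfy $\mc B$ and $\beta(k)=O(k^{-\gamma})$, $\gamma>0$. The critical exponent is
\[
\gamma^*(\kappa)=\min(1,\,2/\kappa-1).
\]
If $\gamma>\gamma^*$, then $N_n$ is asymptotically normal, provided $\zeta>0$ when $\kappa<1$. For $\kappa\le1$ this is Theorem 1(iv). For $\kappa>1$ we may take $\gamma<1$, and then $n\ep^dV(\ep^{-d/2})=O(n^{1-\kappa(1+\gamma)/2})\to0$.

If $\gamma<\gamma^*$, or if $\gamma=\gamma^*<1$, normality can fail under every normalization. This is Theorem 2(i) with $t_n=\lceil n^{1/(1+\gamma)}\rceil$. In the remaining case $\gamma=\gamma^*=1$, Theorem 2(ii) rules out the scale $n^{3/2}\ep^d$.

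\medskip
Under $m$-dependence, the standing assumption $p\in L_2$ is all that is needed.

\begin{theorem}
Let $\{X_i\}$ be $m$-dependent.
\begin{itemize}
\item[(i)] If $n^2\ep^d\to\infty$, then $\liminf\sigma_n^2/\lambda_n\ge1$ and $(N_n-\mu_n)/\sigma_n\dto N(0,1)$.
\item[(ii)] Fix $a\in(0,\infty)$. Then $N_n\dto Po(\mu)$ for every sequence $\ep(n)$ with $n^2\ep^d\to a$ if and only if $\mc B$ holds.
\end{itemize}
\end{theorem}

By Remark 1, Theorems 1(i), 1(ii) and 3(i) together contain Theorem 1 of KLS. Theorem 3(i) allows ties between observations. It also covers uniform marginals with $n\ep^d\to\infty$, which KLS exclude because $\zeta=0$. We do not treat the case $\zeta=0$, $n\ep^d\to\infty$ beyond $m$-dependence.

\subsection{Estimation of the quadratic functional and the entropy}

The estimators studied by KLS are
\[
\tilde Q_n:=\binom n2^{-1}b_\ep^{-1}N_n,\qquad\tilde H_n:=-\log\max(\tilde Q_n,1/n).
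\]
Let $\nu:=2q_2/b_1$.

\begin{theorem}
Suppose that $\|p(\cdot+y)-p\|_2\le C\|y\|^\alpha$ for $\|y\|\le1$, where $0<\alpha\le1$.
\begin{itemize}
\item[(i)] Under the conditions of Theorem 1(iv), if $n\ep^d\to a\in(0,\infty]$ and $n\ep^{4\alpha}\to0$, then both $\sqrt n(\tilde Q_n-q_2)$ and $\sqrt n\,\tilde Q_n(\tilde H_n-h_2)$ converge in distribution to $N(0,\nu/a+4\zeta)$.
\item[(ii)] Under the conditions of Theorem 1(iii), if $n^2\ep^{d+4\alpha}\to0$, then
\[
n\ep^{d/2}(\tilde Q_n-q_2)\dto N(0,\nu),\qquad\sqrt{N_n}\,(\tilde H_n-h_2)\dto N(0,1).
\]
\end{itemize}
\end{theorem}

\section{Applications}

\noindent\emph{$\ep$-Keys and the minimum distance.} A set of $d$ attributes in a time series database is an $\ep$-key if no two records are $\ep$-close in these attributes. KLS approximate the probability of this event by $e^{-\mu}$ for $m$-dependent records. By Theorem 1(ii), the approximation holds for all absolutely regular records satisfying $\mc B$, however slowly they mix. In particular,
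\[
\tfrac12b_1q_2n^2\min_{1\le i<j\le n}\|X_i-X_j\|^d\dto Exp(1).
\]

\noindent\emph{Confidence intervals under slow mixing.} Let $p$ be bounded and as in Theorem 4, let $\mc B$ hold, and let $\beta(k)=O(k^{-\gamma})$ for some $\gamma>0$. Take $\ep^d=n^{-\kappa}$ with
\[
\max\{1,\ 2/(1+\gamma),\ 2d/(d+4\alpha)\}<\kappa<2 .
\]
By Theorem 4(ii), $\tilde H_n\pm z/\sqrt{N_n}$, with $z$ a standard normal quantile, is an asymptotically exact confidence interval for $h_2$. It needs no estimate of $\zeta$, and the series defining $\zeta$ may even diverge.

\section{Proofs}

For a function $f(Y,Y')$ of two independent random elements, write
\[
f^\circ:=f-\Ex(f|Y)-\Ex(f|Y')+\Ex f .
\]
This is an orthogonal projection, so $\Ex(f^\circ)^2\le\Ex f^2$. If $Y$ and $Y'$ have the same law, $\|f\|_{\op}$ is the norm of the integral operator with kernel $f$ on $L_2$ of that law. Put $\psi(x,y):=\chi(x,y)-g(x)-g(y)+q$. Hoeffding's decomposition reads
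\begin{equation}\label{hoef}
N_n-\lambda_n=(n-1)\sum_{i=1}^n(g(X_i)-q)+\sum_{1\le i<j\le n}\psi(X_i,X_j).
\end{equation}
For a block length $L$, let $Y:=(X_1,\ldots,X_L)$ and $Y':=(X_1',\ldots,X_L')$, and define
\[
H(Y,Y'):=\sum_{i,j=1}^L\chi(X_i,X_j'),\quad F:=\min(H,1),\quad\varphi:=\Ex(F|Y),\quad\pi:=\Ex F .
\]
Note that $H^\circ=\sum_{i,j}\psi(X_i,X_j')$.

The first lemma collects the known results that we use.

\begin{lemma}\
\begin{itemize}
\item[(i)] (Eberlein, 1984.) Take $K$ intervals of integers, with at least $w$ indices between successive ones. The joint law of the corresponding blocks of $\{X_i\}$ is within $K\beta(w)$, in total variation, of the product of their laws.
\item[(ii)] (Rio, 1993.) With $Q_f(x):=\inf\{y\ge0:P(|f(X_0)|>y)\le x\}$,
\[
|\Cov(f(X_0),f(X_k))|\le2\int_0^{\beta(k)}Q_f(x)^2dx .
\]
\item[(iii)] (Doukhan et al., 1994.) Let $V(\infty)<\infty$ and $S_L:=\sum_{i=1}^L(p(X_i)-q_2)$. Then $\Ex S_L^2/L\to\zeta$ and $S_L/\sqrt L\dto N(0,\zeta)$. Hence $\{S_L^2/L\}$ is uniformly integrable.
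\item[(iv)] (Silverman and Brown, 1978; Arratia et al., 1989.) For each $n$, let $Y_1,\ldots,Y_K$ be i.i.d.\ and let $F$ be a symmetric zero--one kernel, with $\pi$ and $\varphi$ as above. If $K\to\infty$, $K^2\pi/2\to\mu'\in[0,\infty)$ and $K^3\Ex\varphi^2\to0$, then $\sum_{k<l}F(Y_k,Y_l)\dto Po(\mu')$.
\end{itemize}
\end{lemma}

The next lemma adds a linear term to the martingale argument of Hall (1984).

\begin{lemma}
For each $n$, let $Y_1,\ldots,Y_K$ be i.i.d., where $K\to\infty$. Let $\Ex u(Y_1)=0$, and let $\Psi=\Psi^\circ$ be a bounded symmetric kernel. Suppose that $K\Ex u^2+\binom K2\Ex\Psi^2\to1$, that $K\Ex u^2I(|u|>\delta)\to0$ for every $\delta>0$, and that
\begin{equation}\label{cond}
K^2\Ex\Psi^4+K^3\Ex\big(\Ex(\Psi^2|Y_1)\big)^2+K\|\Psi\|_{\op}\to0 .
\end{equation}
Then $\sum_ku(Y_k)+\sum_{k<l}\Psi(Y_k,Y_l)\dto N(0,1)$.
\end{lemma}

\pf{Proof} Put $W_l:=\sum_{k<l}\Psi(Y_k,Y_l)$. The variables $u(Y_l)+W_l$ are martingale differences. Conditioning on $Y_l$ gives
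\[
\sum_l\Ex W_l^4\le K^2\Ex\Psi^4+3K^3\Ex(\Ex(\Psi^2|Y_1))^2\to0,
\]
so the differences satisfy the Lindeberg condition. Let $G(y,y'):=\Ex\Psi(y,Y_1)\Psi(y',Y_1)$ and $(\Psi u)(y):=\Ex\Psi(y,Y_1)u(Y_1)$. The sum of the conditional variances is
\[
K\Ex u^2+2\sum_k(K-k)(\Psi u)(Y_k)+\sum_k(K-k)G(Y_k,Y_k)+2\sum_{k<l}(K-l)G(Y_k,Y_l).
\]
Its mean tends to 1. Each of the three sums has uncorrelated terms. Up to constants, their variances are at most
\[
K^3\|\Psi\|_{\op}^2\Ex u^2,\qquad K^3\Ex(\Ex(\Psi^2|Y_1))^2,\qquad K^4\|\Psi\|_{\op}^2\Ex\Psi^2,
\]
and these tend to zero. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the result. \eop

\begin{lemma} Let $\rho:=\sup_xg(x)$ and $\Gamma(h,h'):=\Ex\chi(X_0,X_0')\chi(X_h,X_{h'}')$.
\begin{itemize}
\item[(i)] We have $\Ex|g(X_0)/b_\ep-p(X_0)|\to0$, $q\sim b_\ep q_2$, and $\rho=o(\sqrt q)$.
\item[(ii)] For all integers $h,h'$, we have $\Gamma(h,h')\le Cc_hc_{h'}$ and $\Ex g(X_0)g(X_h)\le Cqc_h$. Here $c_0=\sqrt q$ and $c_{-h}=c_h$.
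\item[(iii)] Assume $\mc B$. If $\mc R\subset\mathbb Z^2$ lies in a product of two intervals of length at most $4L$, then
\[
\Ex\Big(\sum_{(i,j)\in\mc R}\psi(X_i,X_j')\Big)^2\le C|\mc R|(q+L^2q^2).
\]
\item[(iv)] Assume $\mc B$ and $L=o(\ep^{-d/2})$. Then
\[
\Ex H(H-1)=o(L^2q),\quad\pi\sim L^2q\to0,\quad\Ex\varphi^2=o(\pi^{3/2}),\quad\|F\|_{\op}=o(\sqrt\pi).
\]
\end{itemize}
\end{lemma}

\pf{Proof} (i) The local averages $g/b_\ep$ converge to $p$ in $L_2(R^d)$, so the first two claims follow from the Cauchy--Schwarz inequality. Also $g(x)^2\le b_\ep\int_{\|y-x\|\le\ep}p(y)^2dy$, and this integral tends to zero uniformly in $x$.

(ii) For probability measures $P_1,P_2$ on $R^d\times R^d$, put
\[
\langle P_1,P_2\rangle:=\iint\chi(x,x')\chi(y,y')\,P_1(dx,dy)P_2(dx',dy').
\]
Partition $R^{2d}$ into cubes $A$ of side $\ep/\sqrt d$. The integrand equals 1 when both points lie in the same cube, so $\sum_AP_1(A)^2\le\langle P_1,P_1\rangle$. For $(x,y)$ in a given cube, it vanishes unless $(x',y')$ lies in one of boundedly many nearby cubes. Hence
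\[
\langle P_1,P_2\rangle\le C\Big(\sum_AP_1(A)^2\sum_AP_2(A)^2\Big)^{1/2}\le C\langle P_1,P_1\rangle^{1/2}\langle P_2,P_2\rangle^{1/2}.
\]
Take for $P_1$ the law of $(X_0,X_h)$, and for $P_2$ either the law of $(X_0,X_{h'})$ or $\mc P\otimes\mc P$.

(iii) The sum is the projection of $\sum_{\mc R}\chi(X_i,X_j')$. By (ii), its second moment is at most $C|\mc R|(\sum_{|h|\le4L}c_h)^2$. By $\mc B$, the inner sum is at most $C(\sqrt q+Lq)$.

(iv) By $\mc B$, $S:=\sum_{h=1}^Lc_h=o(\sqrt q)$. Therefore
\[
\Ex H(H-1)\le L^2\sum_{\substack{|h|,|h'|\le L\\(h,h')\ne(0,0)}}\Gamma(h,h')\le CL^2(S\sqrt q+S^2)=o(L^2q).
\]
Since $\Ex H=L^2q$ and $0\le H-F\le(H-F)^2\le H(H-1)$, we get $\pi\sim L^2q$. Next, $\varphi\le L\sum_{i=1}^Lg(X_i)$, so
\[
\Ex\varphi^2\le L^3(\rho q+CqS)=o(L^3q^{3/2}).
\]
Finally, fix $\delta>0$ and restrict $F$ to the pairs of blocks at both of which $\varphi\le\delta\sqrt\pi$. By Schur's test, the restricted kernel has operator norm at most $\delta\sqrt\pi$. The rest of $F$ has squared Hilbert--Schmidt norm at most
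\[
2\Ex\varphi I(\varphi>\delta\sqrt\pi)\le2\Ex\varphi^2/(\delta\sqrt\pi)=o(\pi).
\]
As $\delta$ is arbitrary, the last claim follows. \eop

\pf{Proof of Theorem 1} Part (i) follows from $\Ex N_n\le n\sum_{h=1}^nr_h\to0$. For the other parts, put $\ell:=\ep^{-d/2}$. In (iv), passing to subsequences, we may assume that either $n\ep^d$ is bounded, or $n\ep^d\to\infty$ and $\zeta>0$. We call the latter the \emph{dense case}.

\emph{Step 1: blocks.} Let $t:=\ell$ in (ii) and (iii), and $t:=\sqrt n$ in (iv). Then $t\to\infty$, $t=O(n)$, and
\begin{equation}\label{mix}
(n/t)\,\beta(\lfloor\delta t\rfloor)\to0\quad\text{for every }\delta\in(0,1].
\end{equation}
In (ii) this holds because $n/t$ is bounded. For the other parts, note that $Q$ is nonincreasing, so $\int_0^{\beta(k)}Q^2\ge q_2^2\beta(k)$. In (iii) this gives $V(\ell)\ge q_2^2\delta\ell\beta(\lfloor\delta\ell\rfloor)$. In (iv) it gives $\sum\beta(k)<\infty$, and so $k\beta(k)\to0$. Either way \eqref{mix} follows.

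Let $\delta_n\to0$ slowly enough, and set $w:=\lfloor\delta_n^2t\rfloor$, $L:=2\lfloor\delta_nt\rfloor$ and $K:=\lfloor n/(L+w)\rfloor$. Then
\[
K,w\to\infty,\qquad w=o(L),\qquad L=o(t),\qquad KL\sim n,\qquad K\beta(w)\to0 .
\]
Except in the dense case, $L=o(\ell)$, so Lemma 3(iv) applies. Split $\{1,\ldots,n\}$ into consecutive intervals $I_1,J_1,\ldots,I_K,J_K$, with $|I_k|=L$ for all $k$ and $|J_k|=w$ for $k<K$. Then $|J_K|\le3L$. We call the $J_k$ gaps. Together they contain $n-KL=o(n)$ indices. Write $Y_k:=(X_i)_{i\in I_k}$. By Lemma 1(i), when finding the limit law of a function of $Y_1,\ldots,Y_K$, we may treat these blocks as independent.

\emph{Step 2: part (ii).} The expected number of close pairs that lie in a single $I_k$ or have an index in a gap is at most
\[
n\sum_{h=1}^Lr_h+2(n-KL)\sum_{h=1}^nr_h=n\,o(1/\ell)+o(n)O(1/\ell)\to0 .
\]
So $N_n=\sum_{k<l}H(Y_k,Y_l)$ with probability tending to 1. For independent blocks, replacing $H$ by $F$ changes this sum with probability at most $K^2\Ex H(H-1)\to0$. Moreover, $K^2\pi/2\to\mu$ and $K^3\Ex\varphi^2=o((K^2\pi)^{3/2})\to0$. Lemma 1(iv) proves (ii).

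\emph{Step 3: the quadratic term in (iii) and (iv).} Let $s_n$ be the normalizing constant in the assertion. In all cases,
\begin{equation}\label{scale}
s_n\to\infty,\qquad n\sqrt q=O(s_n),\qquad nLq=o(s_n).
\end{equation}
We claim that
\begin{equation}\label{quad}
\sum_{i<j}\psi(X_i,X_j)=\sum_{k<l}H^\circ(Y_k,Y_l)+o_P(s_n).
\end{equation}
Among the pairs missing on the right, those with $j-i\le4L$ contribute at most $n\sum_{h=1}^{4L}(r_h+3q)=o(s_n)$ in $L_1$-norm. Every other missing pair has an index in a gap, so there are $o(n^2)$ of them.

Cut $I_k$ into its left and right halves $I_k^-$ and $I_k^+$. Consider the two systems of intervals
\[
\{I_k^+\cup J_k\}_{k=1}^K,\qquad\{J_{k-1}\cup I_k^-\}_{k=1}^{K+1},\qquad J_0=I_{K+1}^-:=\emptyset .
\]
In each system the intervals have length at most $4L$ and are separated by $L/2\ge w$ indices. Each remaining pair joins two different intervals of at least one system, and we assign it to one such system.

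Fix a system. By Lemma 1(i), we may make its blocks independent at a cost of $o(1)$ in probability. The sums of $\psi$ belonging to different pairs of intervals are then orthogonal. By Lemma 3(iii) and \eqref{scale}, their total has second moment $o(n^2)(q+L^2q^2)=o(s_n^2)$. This proves \eqref{quad}.

\emph{Step 4: the linear term.} Put $\tilde g:=g/b_\ep$. For $y>0$, $\tilde g$ is at most $y/2$ plus the local average of $pI(p>y/2)$. So the set $\{\tilde g>y\}$ has Lebesgue measure at most $(2/y)P(p(X_0)>y/2)$. Splitting it according to whether $p>y/2$, we obtain
\[
P(\tilde g(X_0)>y)\le2P(p(X_0)>y/2).
\]
Consequently,
\begin{equation}\label{quant}
Q_f(x)\le2Q(x/3)\quad\text{for }f=\tilde g\text{ and for }f=\tilde g-p .
\end{equation}
Note also that $\int_0^zQ(x/3)^2dx\le3\int_0^zQ(x)^2dx$.

In (iii), cut $\{1,\ldots,n\}$ into intervals of length $\lfloor\ell\rfloor$, the last possibly shorter. Treat the odd and the even intervals separately. By \eqref{mix} and Lemma 1(i), each family may be taken independent. By Lemma 1(ii) and \eqref{quant}, its sum of $\tilde g(X_i)$ then has variance at most $CnV(\ell)$. So the linear term in \eqref{hoef} is $O_P(nb_\ep\sqrt{nV(\ell)})=o_P(s_n)$. In this case put $u:=0$.

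In (iv), $Q_{\tilde g-p}(x)\to0$ for each $x>0$, by Lemma 3(i). Lemma 1(ii), \eqref{quant} and dominated convergence give $\Var(\sum_{i=1}^n(\tilde g-p)(X_i))=o(n)$. By Lemma 1(ii), the sum of $p(X_i)$ over the gaps also has variance $o(n)$. In this case put
\[
u(Y_k):=(n-1)b_\ep\sum_{i\in I_k}(p(X_i)-q_2).
\]
We have $n^3b_\ep^2=O(s_n^2)$. By Lemma 1(iii), $K\Ex u^2=\zeta n^3b_\ep^2+o(s_n^2)$, and $u/s_n$ satisfies the Lindeberg condition of Lemma 2.

In both cases we have shown that
\[
N_n-\lambda_n=\sum_ku(Y_k)+\sum_{k<l}H^\circ(Y_k,Y_l)+o_P(s_n).
\]

\emph{Step 5: the normal limit.} Take the $Y_k$ independent. In the dense case $\lambda_n=o(s_n^2)$, and by Lemma 3(iii) the double sum has variance at most $Cn^2(q+L^2q^2)=o(s_n^2)$. Lemma 2 with $\Psi=0$ finishes this case.

In the other cases we use Lemma 3(iv). Replacing $H^\circ$ by $F^\circ$ makes an error of variance at most $K^2\Ex(H-F)^2=o(s_n^2)$. Also $\Ex(F^\circ)^2=\pi-2\Ex\varphi^2+\pi^2\sim\pi$, so $\binom K2\Ex(F^\circ)^2\sim\lambda_n$. Since $|F^\circ|\le2$, $\Ex((F^\circ)^2|Y)\le8(\varphi+\pi)$ and $\pi^2\le\Ex\varphi^2$, we have
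\[
K^2\Ex(F^\circ)^4=O(s_n^2),\qquad K^3\Ex\big(\Ex((F^\circ)^2|Y)\big)^2=o(s_n^3),\qquad K\|F^\circ\|_{\op}\le K\|F\|_{\op}=o(s_n).
\]
Thus Lemma 2 applies to $u/s_n$ and $\Psi=F^\circ/s_n$. \eop

\pf{Proof of Theorem 2} As in the counterexamples of Davydov (1973) for sums, we use rare long stays in one region. Choose numbers $\pi_t\ge0$ with $\sum_{t\ge1}t\pi_t\le1/4$. Mark the finite intervals of integers independently, an interval of length $t$ with probability $\pi_t$. Let $Z_i$ be the indicator that $i$ lies in no marked interval. The sequence $\{Z_i\}$ is stationary and ergodic, and $\theta:=\Ex Z_0\ge3/4$. Independently of the marks, take i.i.d.\ vectors $U_i$, uniform on $[0,1]^d$, and set
\[
X_i:=U_i+(2Z_i,0,\ldots,0).
\]
All finite-dimensional densities are bounded and compactly supported, so $\mc A$ holds. Example 1(i) gives $\mc B$.

Erase the marked intervals that begin at or before 0. The resulting version of $(X_i)_{i\ge k}$ is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $\sum_{t>k}t\pi_t$. Hence
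\begin{equation}\label{beta}
\beta(k)\le2\sum_{t>k}t\pi_t .
\end{equation}
Put $M:=\sum_{i=1}^nZ_i$ and $\bar q:=\Ex\chi(U_1,U_2)\sim b_\ep$. For $\ep<1$, a close pair has $Z_i=Z_j$. Therefore
\begin{equation}\label{condm}
\Ex(N_n|Z)=\bar q\{(M-n/2)^2+n^2/4-n/2\},\qquad\Var(N_n|Z)\le n^2b_\ep+n^3b_\ep^2 .
\end{equation}

(i) By the hypotheses, we can choose $n_1<n_2<\cdots$ so that $T_j:=t_{n_j}$ is strictly increasing, $T_1/n_1\le1/8$, and
\[
\frac{T_j}{n_j}\le C\omega(T_j),\qquad\frac{T_{j+1}}{n_{j+1}}\le\frac{T_j}{2n_j},\qquad\frac{n_j}{n_{j+1}}\le2^{-j},\qquad\frac{n_jT_{j-1}}{T_j^2}\to0 .
\]
Let $\pi_{T_j}:=1/n_j$, and let all other $\pi_t$ vanish. By \eqref{beta}, $\beta(k)=O(\omega(k))$.

Take $n=n_j$. A marked interval longer than $T_j$ meets $[1,n]$ with probability at most $\sum_{i>j}(n_j+T_i)/n_i\to0$. Let $D$ be the number of points of $[1,n]$ covered by marked intervals of length $T_j$. With probability $1-O(T_j/n)$, those that meet $[1,n]$ are disjoint and contained in it. Hence $D/T_j\dto\Pi$, where $\Pi$ has law $Po(1)$.

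The indicators of avoiding all shorter marked intervals form a $T_{j-1}$-dependent sequence with mean $\theta_j\to\theta$. Given the marks of length $T_j$, their sum over the $n-D$ uncovered points has mean $\theta_j(n-D)$ and variance $O(nT_{j-1})=o(T_j^2)$. Thus
\[
(M-n\theta_j)/T_j\dto-\theta\Pi .
\]
Let $A_n^0$ be the conditional mean in \eqref{condm} evaluated at $M=n\theta_j$, and put $W_j:=(N_n-A_n^0)/(nT_j\bar q)$. Then
\[
\Ex(W_j|Z)\dto-c\Pi,\quad c:=\theta(2\theta-1)>0,\qquad\Var(W_j|Z)\le C .
\]
So $\{W_j\}$ is tight. By the conditional Chebyshev inequality, there is a constant $C'$ such that every subsequential limit $W$ satisfies
\[
P(W\le C'-ck)\ge\tfrac12P(\Pi\ge k)\ge1/(2e\,k!),\qquad k\ge1 .
\]
Such a law is neither degenerate nor normal. The convergence of types theorem proves (i).

(ii) Let $\pi_t:=(\omega(t)-\omega(t+1))/(4\omega(1)t)$. Then $\sum t\pi_t=1/4$, $\beta(k)=O(\omega(k))$ and $\sum t^2\pi_t=\infty$. Fix a large integer $T$. Write $Z_i=Z_i'Z_i''$, where the two factors refer to the marked intervals of length at most $T$ and greater than $T$. Then
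\[
\Cov(Z_0',Z_h')=(\Ex Z_0')^2\Big(\prod_{t\le T}(1-\pi_t)^{-(t-|h|)_+}-1\Big)\ge\frac12\sum_{t\le T}(t-|h|)_+\pi_t,
\]
and $\Ex Z_0''Z_h''\ge1/2$. By the ergodic theorem, almost surely
\[
\frac1n\Var(M|Z'')\to v_T:=\sum_h\Ex(Z_0''Z_h'')\Cov(Z_0',Z_h')\ge\frac14\sum_{t\le T}t^2\pi_t .
\]
Given $Z''$, $M$ is a sum of bounded $T$-dependent variables whose variance is asymptotic to $nv_T$. Such a sum is asymptotically normal (Berk, 1973). Hence, for every $x>0$,
\[
\limsup_n\,\sup_yP(|M-y|\le x\sqrt n)\le x/\sqrt{v_T}.
\]
Letting $T\to\infty$ shows that the left side is zero.

With probability tending to 1, $M\ge2n/3$. On this range the conditional mean in \eqref{condm} increases in $M$ with slope at least $n\bar q/3$. Moreover, $N_n-\Ex(N_n|Z)=O_P(n^{3/2}\ep^d)$. Tightness of $(N_n-A_n)/(n^{3/2}\ep^d)$ would therefore confine $M$, with probability at least $1/2$, to a nonrandom interval of length $O(\sqrt n)$. This is a contradiction. \eop

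\pf{Proof of Theorem 3} We may assume $m\ge1$. Given $K$, let $L:=\lfloor n/K\rfloor-m$. Starting at 1, take intervals $I_1,\ldots,I_K$ of length $L$, separated by $m$ indices. The blocks $Y_k:=(X_i)_{i\in I_k}$ are i.i.d., and they miss at most $K(m+1)$ indices of $\{1,\ldots,n\}$.

(i) We absorb the pairs at short lags into the linear term. Put
\[
\xi_i:=(n-1)(g(X_i)-q)+\sum_{h=1}^m\big(\psi(X_i,X_{i+h})-\Ex\psi(X_0,X_h)\big).
\]
This sequence is centered, stationary and $2m$-dependent, and $|\xi_i|\le\Delta:=n\rho+4m=o(n\sqrt q)$. By \eqref{hoef},
\[
N_n-\mu_n=\sum_{i=1}^n\xi_i+\sum_{j-i>m}\psi(X_i,X_j)+O(1),
\]
where the remainder is bounded by a constant. Choose $K\to\infty$ with $K\Delta=o(n\sqrt q)$. Then $KL\sim n$ and $L\sqrt q\to\infty$. Let $u(Y_k)$ be the sum of $\xi_i$ over the first $L-m$ indices of $I_k$, and put
\[
T:=\sum_ku(Y_k)+\sum_{k<l}H^\circ(Y_k,Y_l),\qquad\tau^2:=\Var(T)=K\Ex u^2+\binom K2\Ex(H^\circ)^2 .
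\]

The $\xi_i$ omitted from $T$ sum to $O(K\Delta)$. For two pairs with lags greater than $m$, $\Ex\psi(X_i,X_j)\psi(X_{i'},X_{j'})$ is at most $q$ in absolute value. It vanishes unless both $i'$ and $j'$ are within distance $m$ of $\{i,j\}$. Only $o(n^2)$ such pairs are omitted from $T$, so
\begin{equation}\label{l2}
\Ex(N_n-\mu_n-T)^2=o(n^2q).
\end{equation}
Next, $\Ex\psi(X_0,X_0')\psi(X_h,X_{h'}')$ vanishes unless $|h|,|h'|\le m$, and it equals
\[
\Gamma(h,h')-\Ex g(X_0)g(X_h)-\Ex g(X_0)g(X_{h'})+q^2\ge\Gamma(h,h')-2\rho q .
\]
Since $\Gamma\ge0$ and $\Gamma(0,0)=q$, we get $\Ex(H^\circ)^2\ge(1-o(1))L^2q$. Hence $\tau^2\ge(1-o(1))\lambda_n$, and $\sigma_n\sim\tau$ by \eqref{l2}. It remains to check the conditions of Lemma 2 for $u/\tau$ and $H^\circ/\tau$.

\emph{The Lindeberg condition.} The variance of $u$ may be far smaller than $L\Var(\xi_0)$; Janson (2021) handles this difficulty for ordinary $m$-dependent sums. We use the stopping arguments of Ottaviani and Hoffmann-J{\o}rgensen (see Ledoux and Talagrand, 1991, Ch.~6). Let $S_k:=\xi_1+\cdots+\xi_k$ for $k\le L-m$, and put $S^*:=\max_k|S_k|$ and $s:=\max_k\|S_k\|_2$. By finite dependence, $\Ex S_k^2=kv+O(\Delta^2)$ uniformly in $k$, where $v:=\sum_h\Ex\xi_0\xi_h\ge0$. So $s\le\|u\|_2+C\Delta$.

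Stop at the first $k$ with $|S_k|>x$ and skip the next $2m$ terms. The later terms are independent of the event that we stop at $k$. For $x,y>0$, this gives
\begin{align*}
P(S^*>x+y+(2m+1)\Delta)&\le P(S^*>x)P(S^*>y),\\
\tfrac34P(S^*>x)&\le P(|S_{L-m}|>x-2m\Delta-2s).
\end{align*}
The second bound shows that $P(S^*>4s+2m\Delta)\le1/3$. Iterating the first, $P(S^*>j(4s+(4m+1)\Delta))\le3^{-j}$ for $j\ge1$. Thus $\|u\|_4\le C(\|u\|_2+\Delta)$, and
\[
K\Ex u^4\le C(\tau^4/K+K\Delta^4)=o(\tau^4).
\]

\emph{The moments in \eqref{cond}.} Split each block into residue classes modulo $m+1$. Then $H^\circ$ is a sum of $(m+1)^2$ double sums of $\psi$, each over two independent i.i.d.\ samples. In the fourth moment of such a double sum, a term vanishes unless each of its indices occurs at least twice. We have $|\psi|\le2$, $\Ex\psi(X_0,X_0')^2\le q$ and $\sup_x\Ex\psi(x,X_0)^2\le C\rho$. So the terms with two, three and four distinct indices are $O(q)$, $O(\rho q)$ and $O(q^2)$, the last by the Cauchy--Schwarz inequality. Hence
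\[
\Ex(H^\circ)^4\le C(L^2q+L^3\rho q+L^4q^2)\le CL^4q^2 .
\]
The first two terms of \eqref{cond} are therefore at most $K^3\Ex(H^\circ)^4/\tau^4=O(1/K)$.

\emph{The operator norm.} For a square integrable $f(Y)$, put
\[
\hat f(x):=\sum_{i=1}^L\Ex(f(Y)-\Ex f(Y)\,|\,X_i=x).
\]
For every $e\in L_2(\mc P)$,
\[
\Ex e(X_0)\hat f(X_0)=\Cov\Big(f(Y),\sum_{i=1}^Le(X_i)\Big)\le\big((2m+1)L\,\Ex f^2\,\Ex e^2\big)^{1/2}.
\]
So $\Ex\hat f^2\le(2m+1)L\,\Ex f^2$. By Schur's test $\|\chi\|_{\op}\le\rho$, and therefore
\[
|\Ex f(Y)H^\circ(Y,Y')f(Y')|=|\Ex\hat f(X_0)\chi(X_0,X_0')\hat f(X_0')|\le(2m+1)L\rho\,\Ex f^2 .
\]
Thus $K\|H^\circ\|_{\op}\le Cn\rho=o(\tau)$. Lemma 2 and \eqref{l2} prove (i).

(ii) Sufficiency is Theorem 1(ii). For necessity, let $n^2\ep^d\to a$ and $N_n\dto Po(\mu)$. Take $K:=\lfloor\sqrt n\rfloor$, and put $N^*:=\sum_{k<l}H(Y_k,Y_l)\le N_n$. Then $\Ex N^*\to\mu$. We have $c_h\le\sqrt q$ for all $h$, and $c_h=q$ for $|h|>m$. So Lemma 3(ii) gives $\Ex H^2\le CL^2q$. Also
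\begin{equation}\label{star}
K^3\Ex\varphi^2\le K^3\Ex(\Ex(H|Y))^2\le(2m+1)n^3\rho q+n^3Lq^2\to0 .
\end{equation}
Hence $\Ex(N^*)^2$ is bounded. For each integer $x\ge1$,
\[
P(N_n\ne N^*)\le P(N^*\ge x)+\Ex\min(N_n,x)-\Ex\min(N^*,x).
\]
Here $\limsup\Ex\min(N_n,x)\le\mu$ and $\Ex\min(N^*,x)\ge\Ex N^*-C/x$. So the right side has upper limit at most $C/x$, and $P(N_n=N^*)\to1$.

Fix $1\le h\le m$. On the event $N_n=N^*$, there is no close pair at lag $h$. By $m$-dependence this has probability at most $(1-r_h)^{\lfloor n/(2m+1)\rfloor}$. Thus $nr_h\to0$.

We also have $P(N^*=0)\to e^{-\mu}$. By \eqref{star} and Lemma 1(iv), applied along subsequences, this forces $K^2\pi/2\to\mu$. So $K^2(L^2q-\pi)\to0$. On the other hand,
\[
F\le H-\sum_{i,j\le L-h}\chi(X_i,X_j')\chi(X_{i+h},X_{j+h}'),
\]
because the last sum does not count a close pair $(i,j)$ with the largest $i$. Taking expectations gives $(L-h)^2c_h^2\le L^2q-\pi$, and hence $nc_h\to0$.

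Every sequence of radii tending to zero has a subsequence that is part of some sequence $\ep(n)$ with $n^2\ep^d\to a$. Therefore $r_h+c_h=o(\ep^{d/2})$ as $\ep\to0$ for $1\le h\le m$, which is $\mc B$. \eop

\pf{Proof of Theorem 4} The bias is bounded as in KLS:
\[
q_2-\frac q{b_\ep}=\frac1{2b_\ep}\int_{\|y\|\le\ep}\|p(\cdot+y)-p\|_2^2\,dy=O(\ep^{2\alpha}).
\]
This is negligible on the stated scales. Dividing $N_n-\lambda_n$ by $\binom n2b_\ep$ in Theorem 1(iv) and 1(iii) gives the limits for $\tilde Q_n$. In particular, $\tilde Q_n\to q_2$ and $N_n/\lambda_n\to1$ in probability. The limits for $\tilde H_n$ follow from the delta method and Slutsky's theorem. \eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arratia, R., Goldstein, L., Gordon, L.\ (1989), `Two moments suffice for Poisson approximations: the Chen--Stein method', \emph{Ann.\ Probab.}, 17, 9--25.

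Baker, S., Todd, M.\ (2026), `Pair correlation statistics for dynamical systems', arXiv:2606.17880.

Berk, K.N.\ (1973), `A central limit theorem for $m$-dependent random variables with unbounded $m$', \emph{Ann.\ Probab.}, 1, 352--354.

Davydov, Yu.A.\ (1973), `Mixing conditions for Markov chains', \emph{Theory Probab.\ Appl.}, 18, 312--328.

Doukhan, P., Massart, P., Rio, E.\ (1994), `The functional central limit theorem for strongly mixing processes', \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 30, 63--82.

Eberlein, E.\ (1984), `Weak convergence of partial sums of absolutely regular sequences', \emph{Statist.\ Probab.\ Lett.}, 2, 291--293.

Fan, Y., Li, Q.\ (1999), `Central limit theorem for degenerate $U$-statistics of absolutely regular processes with applications to model specification testing', \emph{J.\ Nonparam.\ Stat.}, 10, 245--271.

Giraudo, D.\ (2026), `Functional central limit theorems for $U$-statistics of $\beta$-mixing data', arXiv:2605.30999.

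Hall, P.\ (1984), `Central limit theorem for integrated square error of multivariate nonparametric density estimators', \emph{J.\ Multivariate Anal.}, 14, 1--16.

Hall, P., Heyde, C.C.\ (1980), \emph{Martingale Limit Theory and Its Application}, New York: Academic Press.

Jammalamadaka, S.R., Janson, S.\ (1986), `Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances', \emph{Ann.\ Probab.}, 14, 1347--1358.

Janson, S.\ (2021), `A central limit theorem for $m$-dependent variables', arXiv:2108.12263.

K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2014), `Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence', \emph{J.\ Nonparam.\ Stat.}, 26, 385--411. Numbering as in arXiv:1303.1743.

K\"allberg, D., Seleznjev, O.\ (2013), `Estimation of quadratic density functionals under $m$-dependence', arXiv:1309.5003.

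Kim, T.Y., Luo, Z.M., Kim, C.\ (2011), `The central limit theorem for degenerate variable $U$-statistics under dependence', \emph{J.\ Nonparam.\ Stat.}, 23, 683--699.

Leadbetter, M.R.\ (1974), `On extreme values in stationary sequences', \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 28, 289--303.

Ledoux, M., Talagrand, M.\ (1991), \emph{Probability in Banach Spaces}, Berlin: Springer.

Mikhailov, V.G., Mezhennaya, N.M.\ (2019), `Normal approximation for $U$- and $V$-statistics of a stationary absolutely regular sequence', arXiv:1904.06691.

Rio, E.\ (1993), `Covariance inequalities for strongly mixing processes', \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 29, 587--597.

Sang, H., Sang, Y., Xu, F.\ (2018), `Kernel entropy estimation for linear processes', \emph{J.\ Time Series Anal.}, 39, 563--591.

Silverman, B., Brown, T.\ (1978), `Short distances, flat triangles and Poisson limits', \emph{J.\ Appl.\ Probab.}, 15, 815--825.

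Xiong, Y., Xu, F.\ (2024), `Kernel entropy estimation for linear processes II', arXiv:2403.19395.
}

\end{document}
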